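# Limits on correcting multiple-rule bias when averaging over different populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Reporting the smallest of several estimated classification errors is optimistic. Yousefi *et al.* (2011) proved that, for unbiased error estimators, this multiple-rule bias tends to zero when the estimates are averaged over $K$ datasets from different populations. They left the rate open. Plain averaging gives $O(K^{-1/2})$. We ask how much better any correction can do, even with the raw data and unlimited variance.

**Results:** Fix the sample size $n$ and at least two rules, each of which is strictly best on some family of populations. Let the populations be arbitrary and the error estimators unbiased. Let $d$ be the largest degree of a difference between two expected errors; for rules trained on $t<n$ points, $d\le t+1$. As $K\to\infty$, the least worst-case bias for the expected error of the best rule has exact order $K^{-q/(q+1)}$, where $q=\lfloor n/d\rfloor$. For the expected error of the selected rule, it has order $K^{-1/2}$ if $2d>n$ and is $O(1/K)$ otherwise. For leave-one-out, we also construct rules for which the best possible correction removes exactly half of the worst-case bias, for every $n\ge2$ and every $K$.

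## 1 INTRODUCTION

An investigator who tries several classification rules and reports the lowest estimated error will tend to overstate performance (Boulesteix and Strobl, 2009; Varma and Simon, 2006). Yousefi *et al.* (2011) call this *multiple-rule bias*. They recommend averaging each rule's estimates over $K$ datasets, each from its own population, before taking the minimum. They prove that the bias then vanishes as $K\to\infty$, and note that their theorem does not say how many datasets are needed.

A standard maximal inequality gives the rate $K^{-1/2}$ for plain averaging. The investigator need not stop at averaging, however. She could leave out one dataset at a time, nest the cross-validation (Varma and Simon, 2006) or subtract an estimate of the bias (Tibshirani and Tibshirani, 2009). Our interest is in the best rate attainable by any such method. The difficulty is that every new dataset brings a new unknown population while the sample size stays fixed, as in the problem of Neyman and Scott (1948).

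It has long been known that an extreme mean generally has no unbiased estimator (Blumenthal and Cohen, 1968). Van Hasselt (2013) and Viakhirev *et al.* (2026) bound the bias of particular estimators. The impossibility results of Hirano and Porter (2012) concern estimators with limit distributions, and those of Derumigny and Schmidt-Hieber (2023) trade bias against variance. These results do not determine how small the bias can be when the estimator is unrestricted.

A second line of work concerns cross-validation on one population. Bengio and Grandvalet (2004) show that its variance has no universal unbiased estimator. Fuchs *et al.* (2013) and Wang and Lindsay (2014) estimate the variance of complete cross-validation without bias when the training size $t$ satisfies $2(t+1)\le n$. Luo and Barber (2024) show that black-box tests of a rule's performance have little power unless $n/t$ is large.

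We show that half the sample is also the threshold for correcting multiple-rule bias. For the error of the best rule it is the first of a sequence of thresholds, and the optimal exponent passes through $1/2,2/3,3/4,\ldots$. These results hold for each fixed family of non-redundant rules, even when the rules are completely known. To our knowledge the rates are new.

We borrow several tools. Moment matching and unbiased estimation of exponentials come from the study of non-smooth functionals (Cai and Low, 2011; Lepski *et al.*, 1999). Our correction for the selected rule follows the idea of Stein (1981). Gupta and Rusmevichientong (2021) and Gupta *et al.* (2021) give related corrections for optimization with many small samples, working from Gaussian errors of known variance. The leave-one-out construction uses polynomial secret sharing (Shamir, 1979); finite-field constructions also appear in the non-estimability results of Gastpar *et al.* (2024).

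## 2 SYSTEMS AND METHODS

There are $r\ge2$ classification rules $\Psi_1,\ldots,\Psi_r$ and $s$ error estimators, giving $m=rs$ classifier rule models. A *population* is any feature-label distribution on a fixed Euclidean feature space. Let $T^i(F)$ be the expected true error of $\Psi_i$ when it is trained on $t\le n-1$ points from $F$.

The estimate $\varepsilon^{i,j}_{\rm est}\in[0,1]$ is computed from $n$ points, possibly with independent randomization. As in the limit theorem of Yousefi *et al.* (2011), we assume unbiasedness:
$$E_F\big[\varepsilon^{i,j}_{\rm est}\big]=T^i(F)\quad\text{for all } i,j,F. \tag{1}$$
Hold-out, leave-one-out (LOO) and cross-validation with equal folds all satisfy (1), with $t$ the size of the training sets that they use.

### 2.1 Targets and reports

Independent samples of size $n$ are drawn from arbitrary populations $F_1,\ldots,F_K$. Put
$$A^{i,j}=\frac1K\sum_{k=1}^K\varepsilon^{i,j,k}_{\rm est},\qquad \bar T^i=\frac1K\sum_{k=1}^KT^i(F_k),\qquad \varepsilon^{\min}_{\rm est}=\min_{i,j}A^{i,j}.$$
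Let $i_{\min}$ be the rule attaining the minimum, with ties going to the smaller index. The minimum can be offered as an estimate of either
$$\theta_{\rm best}=\min_i\bar T^i\qquad\text{or}\qquad\theta_{\rm sel}=E\big[\bar T^{i_{\min}}\big].$$
Both targets measure the performance of a rule, not of the particular classifiers designed from the observed samples. With this reading, the multiple-rule bias is $B(m,n,K)=E[\varepsilon^{\min}_{\rm est}]-\theta_{\rm sel}$. Jensen's inequality and the sub-Gaussian maximal inequality give
$$E[\varepsilon^{\min}_{\rm est}]\le\theta_{\rm best}\le\theta_{\rm sel}\le E[\varepsilon^{\min}_{\rm est}]+\sqrt{\frac{\log m}{2K}}. \tag{2}$$

A *report* $\hat\theta$ is any function of the $K$ samples and of auxiliary randomization that is integrable for every choice of populations. The least worst-case bias for the best rule is
$$B^*_{\rm best}(K)=\inf_{\hat\theta}\ \sup_{F_1,\ldots,F_K}\big|E[\hat\theta]-\theta_{\rm best}\big|,$$
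and $B^*_{\rm sel}(K)$ is defined in the same way. Constants $c,C>0$ may depend on $n$ and on the models, but not on $K$ or the populations. We write $\asymp$ for equality up to such constants for all sufficiently large $K$.

### 2.2 The degree of a comparison

We call the rules *non-redundant* if, for each $i$, there is a finite list of populations on which $\Psi_i$ has strictly smaller average expected error than every other rule. A rule without this property can be deleted without changing $\theta_{\rm best}$.

For populations $F',F''$, the function $p\mapsto(T^a-T^b)\big((1-p)F'+pF''\big)$ is a polynomial. The *degree* of $T^a-T^b$ is the largest degree of these polynomials. Define
$$d=\max_{a,b}\deg(T^a-T^b),\qquad q=\lfloor n/d\rfloor .$$
For non-redundant rules, $1\le d\le t+1\le n$. Each difference has a bounded unbiased estimator based on $d$ points (Lemma A.1), so one dataset supplies $q$ independent estimates of it. Fuchs *et al.* (2013) take $d=t+1$ as the natural case. We examine the degree for a standard pair of rules in Section 3.3.

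### 2.3 A variance correction

Suppose that $2d\le n$. Index the $m$ models by $\alpha,\beta$. Let $X_k\in[0,1]^m$ be the vector of estimates on dataset $k$, and let $S=\sum_kX_k$.

For each pair $\alpha<\beta$, apply the estimator of Lemma A.1 to two disjoint blocks of $d$ points of dataset $k$. This gives independent unbiased estimates $Y,Y'$ of $E[X_{k\alpha}-X_{k\beta}]$. Hence
$$\hat v_k^{\alpha\beta}=(X_{k\alpha}-X_{k\beta})^2-YY'$$
is unbiased for the variance of $X_{k\alpha}-X_{k\beta}$.

Fix a probability density $p_0$ whose characteristic function is smooth and supported in $[-1/m,1/m]$. The normalized squared modulus of the Fourier transform of a narrow smooth bump is an example. Let $Z\in\mathbb R^m$ have independent coordinates with density $p_0$, and set
$$\rho_{\alpha\beta}(x)=\int p_0(z-x_\alpha)\,p_0(z-x_\beta)\prod_{\nu\ne\alpha,\beta}P(x_\nu+Z_\nu>z)\,dz .$$
This bounded weight measures how nearly models $\alpha$ and $\beta$ tie for first place. The corrected report is
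$$\hat\theta_{\rm sel}=\varepsilon^{\min}_{\rm est}+\frac1K\sum_{\alpha<\beta}\rho_{\alpha\beta}(S)\sum_{k=1}^K\hat v_k^{\alpha\beta}. \tag{3}$$

## 3 RESULTS AND DISCUSSION

The three theorems below are proved in Appendix A.

### 3.1 The best rule

**THEOREM 1.** *For non-redundant rules satisfying (1),*
$$B^*_{\rm best}(K)\asymp K^{-q/(q+1)}.$$

Thus the number of datasets needed to bring the worst-case bias below a small level $\eta$ has order $\eta^{-1-1/q}$. When $2d>n$, plain averaging already has the optimal rate.

The obstruction is the variation between populations. If $F_1=\cdots=F_K=F$, every polynomial of total degree $K$ in $T^1(F),\ldots,T^r(F)$ has an unbiased estimator. Jackson's approximation theorem then gives bias $O(1/K)$ for every $d\le n$.

The usual way to prove such a lower bound is to draw the populations independently from two priors with matching moments. The total error difference then fluctuates on the scale $\sqrt K$, whereas the corner of the minimum must be examined on the scale $K^{1/(q+1)}$. We use dependent populations instead. One block has a widely spread composition, which hides any single population up to an error $O(1/K)$. A second block is tuned to cancel the fluctuations of the first.

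### 3.2 The selected rule and comparative performance

**THEOREM 2.** *Consider non-redundant rules satisfying (1).*

*(a) If $2d>n$, then $B^*_{\rm sel}(K)\asymp K^{-1/2}$.*

*(b) If $2d\le n$, then the report (3) estimates $\theta_{\rm sel}$ with absolute bias at most $C/K$ and root-mean-square (RMS) error at most $CK^{-1/4}$, for all populations.*

Part (b) permits discrete error estimates and singular covariance matrices. Both arise when similar rules are evaluated on the same points.

The expected true comparative advantage of the selected rule is
$$E\Big[\bar T^{i_{\min}}-\frac1{r-1}\sum_{i\ne i_{\min}}\bar T^i\Big]=\frac{r\,\theta_{\rm sel}-\sum_i\bar T^i}{r-1}.$$
Since $\sum_i\bar T^i$ has an unbiased estimator, the least worst-case bias for this quantity is exactly $\frac r{r-1}B^*_{\rm sel}(K)$. It therefore has the same threshold.

### 3.3 Nearest neighbors against the nearest mean

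Let $\Psi_1$ be the 3-nearest-neighbor rule (3NN) on the real line. Let $\Psi_2$ be the nearest-mean classifier (NMC), which predicts the observed class if only one class occurs in training. On the line, NMC agrees with equal-prior linear discriminant analysis whenever the latter is defined. Assume $t\ge7$.

Let $U_1,U_2,U_3$ be uniform on $[0,1]$, $[10,11]$ and $[20,21]$, with labels $0,1,0$. Under their equal mixture, every threshold classifier has error at least $1/3$. The expected error of 3NN is at most the probability that the test point's cluster contains fewer than two training points. This is $(2/3)^t(1+t/2)<1/3$.

Under $F_{(p)}=(1-p)U_1+pU_2$, NMC errs exactly when the test point's cluster contains no training point. 3NN errs exactly when it contains at most one. Hence
$$(T^1-T^2)(F_{(p)})=t\big[p^2(1-p)^{t-1}+(1-p)^2p^{t-1}\big]. \tag{4}$$
This is positive for $0<p<1$, so the rules are non-redundant. For odd $t$, the coefficient of $p^{t+1}$ is $2t$. For even $t$, the coefficient of $p^t$ is $t(t-3)$. Thus $d\ge t$ always, and $d=t+1$ for odd $t$.

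It follows that no correction improves on $K^{-1/2}$, for either target, under LOO or cross-validation with three or more equal folds. The lower-bound proofs need only mixtures of $U_1,U_2,U_3$, so this remains true when just the three cluster proportions are unknown.

The example also shows that the bias bound in Theorem 2(b) cannot be improved in general. Let $2(t+1)\le n$, and use one estimator, the average test error over all training sets of size $t$. Take $F_1=F_{(p)}$ and $F_2=\cdots=F_K=U_1$; neither rule errs on $U_1$. The estimate for 3NN is never below that for NMC. They are equal exactly when one cluster contains at most one point of the first sample. So 3NN is selected with probability
$$\tau(p)=(1-p)^n+np(1-p)^{n-1}+np^{n-1}(1-p)+p^n,$$
a polynomial of degree $n$ or $n-1$. By (4), $K\theta_{\rm sel}=T^2(F_{(p)})+\tau(p)(T^1-T^2)(F_{(p)})$ has degree greater than $n$ and does not depend on $K$. For every report, $KE[\hat\theta]$ has degree at most $n$ in $p$. Therefore $B^*_{\rm sel}(K)\ge c/K$.

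**Table 1.** Exact orders of the least worst-case bias for 3NN against NMC, with $n=60$

| Error estimation | $t$ | Best rule | Selected rule |
|---|---|---|---|
| LOO | 59 | $K^{-1/2}$ | $K^{-1/2}$ |
| 10-fold cross-validation | 54 | $K^{-1/2}$ | $K^{-1/2}$ |
| 5-fold cross-validation | 48 | $K^{-1/2}$ | $K^{-1/2}$ |
| All training sets of size $t$ | 29 | $K^{-2/3}$ | $K^{-1}$ |
| All training sets of size $t$ | 19 | $K^{-3/4}$ | $K^{-1}$ |

### 3.4 An exact result for leave-one-out

The constants above depend on $n$. For LOO there are rules for which the least bias can be found exactly, and it does not vanish as $n$ grows.

Let $X_1,\ldots,X_K$ range over independent random vectors in $\{0,1/n,\ldots,1\}^r$. Write $\bar X$ for their average, $\bar\mu=E[\bar X]$, and $i_{\min}$ for the first smallest coordinate of $\bar X$. Define
$$\Gamma_{\rm best}=\sup\Big(\min_i\bar\mu_i-E\big[\min_i\bar X_i\big]\Big),\qquad \Gamma_{\rm sel}=\sup E\big[\bar\mu_{i_{\min}}-\min_i\bar X_i\big].$$
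With LOO and any rules, the bias of $\varepsilon^{\min}_{\rm est}$ for either target lies between the corresponding $-\Gamma$ and $0$. Adding the constant $\Gamma/2$ therefore leaves absolute bias at most $\Gamma/2$.

**THEOREM 3.** *For every $n\ge2$ and $r\ge2$ there are $r$ classification rules such that, with LOO as the error estimator and $t=n-1$,*
$$B^*_{\rm best}(K)=\Gamma_{\rm best}/2\quad\text{and}\quad B^*_{\rm sel}(K)=\Gamma_{\rm sel}/2\qquad\text{for every }K.$$

For these rules, nothing computed from the data does better than adding a constant. Taking all coordinates of the $X_k$ to be independent fair bits shows that both least biases are asymptotic to $\sqrt{(\log r)/(8K)}$, as $K\to\infty$ and then $r\to\infty$.

Yousefi *et al.* (2011) used 12 rules and 4 real datasets. For $r=12$ and $K=4$, the same choice gives a least bias of at least
$$\tfrac14-\tfrac18\Big[\big(\tfrac{15}{16}\big)^{12}+\big(\tfrac{11}{16}\big)^{12}+\big(\tfrac{5}{16}\big)^{12}+\big(\tfrac1{16}\big)^{12}\Big]>0.19,$$
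whatever the sample size. The rules of Theorem 3 are artificial. They show what can be guaranteed without restrictions on the rules.

### 3.5 Concluding remarks

With fixed small samples and unrestricted populations, averaging cannot be improved in rate unless each dataset is large enough to estimate every error difference twice independently. In the example of Section 3.3, the usual forms of cross-validation fail this requirement. Using fewer than half of the points for training meets it, at the price of comparing the rules at that smaller training size.

Two limitations should be kept in mind. Theorems 1 and 2 are asymptotic in $K$, and their lower-bound constants may be very small when $n$ is large. Also, low bias is not the same as accuracy. We give no variance bound for the report attaining Theorem 1, and our RMS bound for (3) is weaker than the $O(K^{-1/2})$ of plain averaging.

## APPENDIX A

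In Lemmas A.1–A.7, the rules are non-redundant and satisfy (1). The first lemma collects classical facts (Halmos, 1946; Hoeffding, 1948).

**LEMMA A.1.** *Each difference $T^a-T^b$ has a bounded symmetric unbiased estimator $H$ based on $d$ points. If $X$ is any bounded unbiased estimator of it based on $n$ points, then $\operatorname{Var}_F H\le\binom nd\operatorname{Var}_FX$ for every $F$.*

PROOF. Let $U$ be the average of $X$ over its randomization and over all orderings of the sample. Fix $F'$. Then
$$(T^a-T^b)\big(F'+p(F-F')\big)=\sum_{l=0}^n\binom nl p^l\int U\,d(F-F')^{\otimes l}\,dF'^{\otimes(n-l)}.$$
The terms with $l>d$ vanish. At $p=1$, the remaining terms are expectations under $F$ of bounded functions of at most $d$ points. Symmetrizing their sum gives $H$.

A symmetric statistic with mean zero under every finitely supported distribution is identically zero (Halmos, 1946). Hence $U$ is the average of $H$ over the $\binom nd$ subsets of size $d$. The covariance of two such terms is the variance of their common conditional expectation given the shared points, so it is non-negative. Keeping only the diagonal terms gives $\operatorname{Var}X\ge\operatorname{Var}U\ge\binom nd^{-1}\operatorname{Var}H$. □

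**LEMMA A.2.** *There are rules $a<b$ with $\deg(T^a-T^b)=d$, and a finitely supported distribution $\pi$ on populations, such that*
$$E_\pi T^a=E_\pi T^b<E_\pi T^i\qquad\text{for all } i\ne a,b.$$

PROOF. Let $\mathcal C$ be the convex hull of the vectors $(T^1(F),\ldots,T^r(F))$, and work in its affine hull. By non-redundancy, each coordinate is strictly smallest on a subset of $\mathcal C$ with non-empty interior. In particular, each set $\{x_i=x_j\}$ with $i\neq j$ is a hyperplane.

Take two rules whose difference has degree $d$. Join their regions by a segment whose endpoints lie on none of the hyperplanes and which avoids every intersection of two distinct hyperplanes. Along the segment, the minimizing index changes finitely often. The differences between consecutive minimizers telescope, so some consecutive pair $a,b$ has degree $d$.

Suppose a third coordinate ties with these two at the point where they switch. Then all three pairwise differences have the same zero hyperplane, and so are proportional. One of the three coordinates is therefore a convex combination of the other two throughout $\mathcal C$, contrary to non-redundancy. Writing the switching point as a convex combination of error vectors gives $\pi$. □

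Put $\delta=T^a-T^b$. By non-redundancy there are populations $F_-,F_+$ and $\eta>0$ with $\delta(F_-)\le-\eta$ and $\delta(F_+)\ge\eta$.

Choose $F',F''$ such that $\delta$ has degree $d$ along their segment. Let $N=(q+1)d$, so that $N>n$. For $j=0,\ldots,N$ set
$$G_j=(1-j/N)F'+(j/N)F'',\qquad\delta_j=\delta(G_j),\qquad w_j=(-1)^j\binom Nj.$$
An $N$th finite difference annihilates every polynomial of degree below $N$, and no polynomial of degree exactly $N$. Therefore
$$\sum_jw_jG_j^{\otimes n}=0,\qquad\sum_jw_j\delta_j^{\,l}=0\quad(0\le l\le q),\qquad\kappa:=\sum_jw_j\delta_j^{\,q+1}\ne0. \tag{A.1}$$

**LEMMA A.3.** *For all sufficiently large $K$, $B^*_{\rm best}(K)\ge cK^{-q/(q+1)}$.*

PROOF. Let $\hat\theta$ have worst-case absolute bias $e_*/K<\infty$. By averaging over orderings of the datasets, we may assume it is symmetric. The function
$$f(F_1,\ldots,F_K)=KE\big[\hat\theta-A^{b,1}\big]$$
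is the expectation of a statistic. By (A.1),
$$\sum_jw_j\,f(F_1,\ldots,F_{K-1},G_j)=0. \tag{A.2}$$
Whenever $a$ or $b$ is a best rule, $f$ is within $e_*$ of $\min\big(\sum_k\delta(F_k),0\big)$.

*The lists of populations.* Fix a small $\gamma>0$, and put $L=\lfloor\gamma K\rfloor$ and $J=\lceil(N+2)L/\eta\rceil$. For $\mathbf c\in\{0,\ldots,L\}^N$ and real $x$ with $|x|\le L$, form a list from three blocks.

1. The first has $NL$ populations: $c_j$ copies of $G_j$ for $j=1,\ldots,N$, and the rest copies of $G_0$.
2. The second has $J$ copies of one mixture of $F_-$ and $F_+$. We take the first mixture along the segment from $F_-$ to $F_+$ for which the sum of $\delta$ over the whole list is $x$.
3. The third has $K-NL-J$ fixed populations, in the proportions $\pi$ up to rounding.

The sum of $\delta$ is at most $NL$ in absolute value over the first block, and is $O(1)$ over the third. For large $K$, the second block must therefore supply a sum of absolute value at most $(N+2)L\le J\eta$. The required mixture exists by continuity. Its weight is monotone in $x$, so the functions of $x$ below are measurable.

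On every list, $\bar T^i=E_\pi T^i+O(\gamma+1/K)$. For small $\gamma$ and large $K$, Lemma A.2 shows that $a$ or $b$ is best. So the value of $f$ on the list is
$$f(\mathbf c,x)=\min(x,0)+e(\mathbf c,x),\qquad|e(\mathbf c,x)|\le e_*.$$

*Averaging over the first block.* Let $\mathbf u_0=0$, and let $\mathbf u_1,\ldots,\mathbf u_N$ be the unit vectors. Take $\mathbf c\in\{0,\ldots,L-1\}^N$ and $|x|\le L-1$. The lists $(\mathbf c+\mathbf u_j,\,x+\delta_j)$, for $j=0,\ldots,N$, have the same second and third blocks. They differ only in one population, which is $G_j$. Hence (A.2) gives
$$\sum_jw_j\,f(\mathbf c+\mathbf u_j,\,x+\delta_j)=0.$$
Let $\bar e(x)$ be the average of $e(\mathbf c,x)$ over $\mathbf c\in\{0,\ldots,L-1\}^N$. The average of $e(\mathbf c+\mathbf u_j,x)$ differs from $\bar e(x)$ by at most $2e_*/L$. Thus
$$\Big|\sum_jw_j\big[\min(x+\delta_j,0)+\bar e(x+\delta_j)\big]\Big|\le Ce_*/K\qquad(|x|\le L-1). \tag{A.3}$$

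*Testing at the corner.* Put $h=K^{1/(q+1)}$, so that $h\le L-1$ for large $K$. Fix a smooth function $\zeta$ supported in $(-1,1)$ with $\zeta^{(q-1)}(0)=1$. Integrate the sum in (A.3) against $\zeta(x/h)$ and change variables. This gives
$$\Big|\int\big[\min(x,0)+\bar e(x)\big]z_h(x)\,dx\Big|\le Ce_*h/K=Ce_*h^{-q}, \tag{A.4}$$
where $z_h(x)=\sum_jw_j\zeta\big((x-\delta_j)/h\big)$ is supported in $|x|\le h+1$. By Taylor's theorem and (A.1), uniformly in $x$,
$$z_h(x)=\frac{(-1)^{q+1}\kappa}{(q+1)!}\,h^{-q-1}\zeta^{(q+1)}(x/h)+O(h^{-q-2}).$$
Consequently $|\int\bar e\,z_h|\le Ce_*h^{-q}$. Integration by parts gives $\int\min(u,0)\,\zeta^{(q+1)}(u)\,du=-1$, so
$$\Big|\int\min(x,0)\,z_h(x)\,dx\Big|=\frac{|\kappa|}{(q+1)!}\,h^{1-q}+O(h^{-q}).$$
Substitution in (A.4) yields $e_*\ge ch$ for large $K$. Dividing by $K$ proves the lemma. □

**LEMMA A.4.** *For every $K$, $B^*_{\rm best}(K)\le CK^{-q/(q+1)}$.*

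PROOF. Let $\mu_k=(T^i(F_k)-T^1(F_k))_{i\le r}$ and $M=\sum_k\mu_k$. Then $\theta_{\rm best}=\bar T^1+K^{-1}\min_iM_i$. By Lemma A.1, dataset $k$ supplies independent bounded unbiased estimates $Y_{k1},\ldots,Y_{kq}$ of $\mu_k$.

Write $\iota=\sqrt{-1}$ and $\exp_q(z)=\sum_{l=0}^qz^l/l!$. For $\omega\in\mathbb R^r$, the statistic
$$e_k(\omega)=\sum_{l=0}^q\frac{\iota^l}{l!}\prod_{j=1}^l(\omega\cdot Y_{kj})$$
has mean $\exp_q(\iota\omega\cdot\mu_k)$. Let $h=K^{1/(q+1)}$, and fix a smooth $\chi$ supported in the unit ball with $\chi(0)=1$. Define
$$\hat p(x)=(2\pi)^{-r}\int\chi(h\omega)\,e^{-\iota\omega\cdot x}\prod_ke_k(\omega)\,d\omega .$$
By independence, $E[\hat p(x)]=h^{-r}p\big((x-M)/h\big)$, where $p$ is the inverse Fourier transform of $\chi R$ and
$$R(u)=\prod_ke^{-\iota u\cdot\mu_k/h}\exp_q(\iota u\cdot\mu_k/h).$$
For complex $u$ with $|u|\le2$, each factor is $1+O(h^{-q-1})=1+O(1/K)$. So $R$ is uniformly bounded there. By Cauchy's estimates, its derivatives up to order $r+2$ are uniformly bounded on the real unit ball. It follows that $|p(y)|\le C(1+|y|)^{-r-2}$ and $\int p=\chi(0)R(0)=1$.

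Fix a compactly supported Lipschitz function $\phi$ equal to $\min_ix_i$ on $[-1,1]^r$, and report
$$\hat\theta=A^{1,1}+\operatorname{Re}\int\phi(x/K)\,\hat p(x)\,dx.$$
Its absolute bias is at most
$$\int\big|\phi\big((M+hy)/K\big)-\phi(M/K)\big|\,|p(y)|\,dy\le Ch/K.\qquad\square$$

Lemmas A.3 and A.4 together give Theorem 1.

**LEMMA A.5.** *If $2d>n$, then $B^*_{\rm sel}(K)\ge cK^{-1/2}$ for all sufficiently large $K$.*

PROOF. Here $q=1$. Let $\lambda_+$ and $\lambda_-$ put mass $2^{1-N}\binom Nj$ on $G_j$ for even and odd $j$, respectively. By (A.1), they induce the same law on a sample of size $n$ but give different means to $\delta^2$. By (1), they give the same mean to every $T^i$.

Mix each of them with $F_-$ and $F_+$, using the same positive weights, so that $\delta$ has mean zero. Mix the results into $\pi$ with a common small positive weight. We obtain priors $\pi_\pm$ such that:

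- they induce the same law on a sample of size $n$;
- under both, $T^a$ and $T^b$ have the same mean $\tau$, and every other $T^i$ has a larger mean;
- the numbers $v_\pm=E_{\pi_\pm}[\delta^2]$ are positive and distinct.

Draw $F_1,\ldots,F_K$ independently from one of these priors. Every report has the same overall mean in the two cases, so it suffices to separate the prior means of $\theta_{\rm sel}$.

By Hoeffding's inequality, $i_{\min}\in\{a,b\}$ except with probability $O(e^{-cK})$. With $D_K=\min_jA^{a,j}-\min_jA^{b,j}$, the prior mean of $\theta_{\rm sel}$ is therefore
$$\tau+E\big[(\bar T^a-\bar T^b)\,\mathbf 1\{D_K\le0\}\big]+O(e^{-cK}). \tag{A.5}$$
The variables $\sqrt K(\bar T^a-\bar T^b)$ and $\sqrt K(A^{i,j}-\tau)$, for $i\in\{a,b\}$, converge jointly in law to centered Gaussian variables $\Delta$ and $W^{i,j}$. Hence $\sqrt KD_K$ converges jointly with them to
$$D=\min_j\max_{j'}\big(W^{a,j}-W^{b,j'}\big).$$
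The law of $D$ is determined by the law of the data, so it is the same under both priors.

By (1), $\operatorname{Cov}(\Delta,W^{a,j}-W^{b,j'})=v_\pm=\operatorname{Var}\Delta$. Thus the variables $W^{a,j}-W^{b,j'}-\Delta$ are jointly independent of $\Delta$, and $D=\Delta+D'$ with $D'$ independent of $\Delta$. Let $\varphi_v$ be the $N(0,v)$ density. Then $D$ has a continuous positive density $p_D$, and
$$E\big[\Delta\,\mathbf 1\{D\le0\}\big]=-v_\pm E\big[\varphi_{v_\pm}(D')\big]=-v_\pm\,p_D(0).$$
The variables $\sqrt K(\bar T^a-\bar T^b)$ have bounded second moments, and $P(D=0)=0$. So (A.5) equals
$$\tau-\big(v_\pm\,p_D(0)+o(1)\big)K^{-1/2}.$$
It follows that $\liminf_K\sqrt K\,B^*_{\rm sel}(K)\ge\tfrac12|v_+-v_-|\,p_D(0)>0$. □

For the next two lemmas we use the notation of Section 2.3, with $Z$ independent of the data. Put $\xi_k=X_k-E[X_k]$, $M=E[S]$, $V=\operatorname{Cov}(S)$ and
$$Q=(I+V)^{-1/2},\qquad\sigma_{\alpha\beta}^2=2+\operatorname{Var}(S_\alpha-S_\beta).$$
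Then
$$\sum_kE|Q\xi_k|^2=\operatorname{tr}(QVQ)\le m. \tag{A.6}$$

**LEMMA A.6.** *For any independent $X_k\in[0,1]^m$, all $\alpha\ne\beta$, all $z\ge0$ and all $x,x'\in\mathbb R^m$,*
$$|M_\alpha-M_\beta|\;P\big(|S_\alpha-S_\beta|\le z\big)\le C(1+z), \tag{A.7}$$
$$E\rho_{\alpha\beta}(S+x)\le\frac C{\sigma_{\alpha\beta}},\qquad\big|E\rho_{\alpha\beta}(S+x)-E\rho_{\alpha\beta}(S+x')\big|\le\frac{C\,|Q(x-x')|}{\sigma_{\alpha\beta}}. \tag{A.8}$$

PROOF. We first show that the density $\tilde p$ of $Q(S-M+Z)$ satisfies
$$\tilde p(y)+|\nabla\tilde p(y)|\le C(1+|y|)^{-m-1}. \tag{A.9}$$
Its characteristic function is $\Phi(u)=\phi_Z(Qu)\prod_k\phi_k(Qu)$, where $\phi_Z$ and $\phi_k$ are those of $Z$ and $\xi_k$. It vanishes unless $\omega=Qu$ satisfies $\|\omega\|_\infty\le1/m$.

For such $\omega$, the variable $\omega\cdot X_k$ ranges over an interval of length at most 1. Symmetrization and the inequality $\cos x\le1-x^2/3$ on $[-1,1]$ give
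$$|\phi_k(\omega)|\le\exp\big(-\operatorname{Var}(\omega\cdot X_k)/3\big).$$
Also $\omega^TV\omega=|u|^2-|\omega|^2\ge|u|^2-1$. So the product of the $|\phi_k(Qu)|$, with any $m+1$ or fewer factors omitted, is at most $Ce^{-|u|^2/3}$.

Since $\xi_k$ is centered and $|Q\xi_k|\le\sqrt m$, each derivative of $u\mapsto\phi_k(Qu)$ of order $1,\ldots,m+1$ is bounded by $C(1+|u|)E|Q\xi_k|^2$. The derivatives of $\phi_Z(Qu)$ are bounded because $\|Q\|\le1$. By Leibniz's rule and (A.6), every derivative of $\Phi$ of order at most $m+1$ is bounded by $C(1+|u|)^{m+1}e^{-|u|^2/3}$. Fourier inversion gives (A.9).

Thus the density of $S+Z$ is bounded by
$$\mathcal E(y)=C\det Q\,\big(1+|Q(y-M)|\big)^{-m-1},$$
and its derivative along a vector $u$ is bounded by $|Qu|\,\mathcal E(y)$. Up to a constant, $\mathcal E$ is the density of $M+Q^{-1}G$, where $G$ is spherically symmetric with one-dimensional marginal density at most $C(1+|w|)^{-2}$.

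Write $\sigma=\sigma_{\alpha\beta}$ and $\mu=M_\alpha-M_\beta$. The difference of coordinates $\alpha$ and $\beta$ of $Q^{-1}G$ has the law of $\sigma G_1$. Hence the integral of $\mathcal E$ over the hyperplane $\{y_\alpha-y_\beta=w\}$ is at most
$$\frac{C\sigma}{(\sigma+|w-\mu|)^2}\le C\min\Big\{\frac1\sigma,\frac1{|w-\mu|}\Big\}. \tag{A.10}$$

Now $E\rho_{\alpha\beta}(S+x)$ is the integral of the density of $S+x+Z$ over the set where $y_\alpha=y_\beta$ and all other coordinates are larger. The integral is taken with respect to the coordinates other than $y_\beta$. The first bound in (A.10) therefore gives both parts of (A.8).

Inequality (A.7) is trivial if $|\mu|\le2(z+1)$. Otherwise the second bound in (A.10) gives
$$P\big(|S_\alpha-S_\beta|\le z\big)\,P\big(|Z_\alpha-Z_\beta|\le1\big)\le P\big(|(S+Z)_\alpha-(S+Z)_\beta|\le z+1\big)\le\frac{C(z+1)}{|\mu|}.$$
The second factor on the left is a positive constant. □

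**LEMMA A.7.** *If $2d\le n$, then $|E[\hat\theta_{\rm sel}]-\theta_{\rm sel}|\le C/K$ and $E[(\hat\theta_{\rm sel}-\theta_{\rm sel})^2]\le CK^{-1/2}$.*

PROOF. Let $\alpha(x)$ be the first minimizing index of $x$, with the models ordered lexicographically. Then $K\theta_{\rm sel}=E[M_{\alpha(S)}]$. Define the vector $g(x)$ by $g_\beta(x)=P\big(\alpha(x+Z)=\beta\big)$.

*Smoothing the selection.* If adding $Z$ changes the minimizer of $S$ from $\alpha$ to $\beta$, then $|S_\alpha-S_\beta|\le|Z_\alpha-Z_\beta|$. Conditioning on $Z$ and using (A.7) gives $K\theta_{\rm sel}=E[M\cdot g(S)]+O(1)$. Also $0\le S\cdot g(S)-\min_\alpha S_\alpha\le2E\|Z\|_\infty$. Therefore
$$K\theta_{\rm sel}=KE[\varepsilon^{\min}_{\rm est}]-\sum_kE[\xi_k\cdot g(S)]+O(1). \tag{A.11}$$

*Comparing with the correction.* Differentiation gives $\partial g_\alpha/\partial x_\beta=\rho_{\alpha\beta}=\rho_{\beta\alpha}$ for $\alpha\ne\beta$. Since $\sum_\alpha g_\alpha=1$, the derivative of $g$ along $u$ satisfies
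$$u\cdot\partial_ug=-\sum_{\alpha<\beta}(u_\alpha-u_\beta)^2\rho_{\alpha\beta}.$$
Let $R_k^{\alpha\beta}(x)=E\rho_{\alpha\beta}(S-\xi_k+x)$. The vector $S-\xi_k$ is independent of dataset $k$ and its randomization, and $\xi_k$ is centered. Hence
$$-E[\xi_k\cdot g(S)]=\sum_{\alpha<\beta}E\Big[(\xi_{k\alpha}-\xi_{k\beta})^2\int_0^1R_k^{\alpha\beta}(\lambda\xi_k)\,d\lambda\Big], \tag{A.12}$$
$$E\big[\hat v_k^{\alpha\beta}\rho_{\alpha\beta}(S)\big]=E\big[\hat v_k^{\alpha\beta}R_k^{\alpha\beta}(\xi_k)\big]. \tag{A.13}$$

Fix $\alpha<\beta$, drop these indices, and put $X=X_{k\alpha}-X_{k\beta}$ and $v_k=\operatorname{Var}X$. We have $I+V-\operatorname{Cov}(X_k)\succeq(I+V)/(1+m)$. So (A.8), applied to the sum without $X_k$, gives
$$|R_k(x)-R_k(0)|\le C|Qx|/\sigma .$$
Both $(\xi_{k\alpha}-\xi_{k\beta})^2$ and $\hat v_k$ have mean $v_k$ and second moment at most $Cv_k$. For the first, this follows from boundedness. For the second, write $\hat v_k=X(X-Y)+Y(X-Y')$ and apply Lemma A.1, noting that $X,Y,Y'$ have the same mean.

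By Cauchy–Schwarz, the $(\alpha,\beta)$ term of (A.12) and the right side of (A.13) are each within
$$C\sigma^{-1}\big(v_k\,E|Q\xi_k|^2\big)^{1/2}$$
of $v_kR_k(0)$. Since $\sum_kv_k\le\sigma^2$, (A.6) and a second use of Cauchy–Schwarz bound the sum of these errors over $k$ by $C\sqrt m$. With (A.11) and (3), this proves the bias bound.

*Mean-square error.* We have $|\varepsilon^{\min}_{\rm est}-\theta_{\rm best}|\le\max_{i,j}|A^{i,j}-\bar T^i|$. Together with (2), this gives $E[(\varepsilon^{\min}_{\rm est}-\theta_{\rm sel})^2]\le C/K$. The sum $\sum_k\hat v_k$ has mean at most $\sigma^2\le K+2$ and variance at most $CK$. As $\rho$ is bounded, (A.8) gives
$$E\Big[\Big(\rho(S)\sum_k\hat v_k\Big)^2\Big]\le C\sigma^4E\rho(S)+CK\le CK^{3/2}.$$
Dividing by $K^2$ completes the proof. □

Lemma A.5 and inequality (2) give Theorem 2(a), and Lemma A.7 gives Theorem 2(b).

**LEMMA A.8.** *For $n,r\ge2$ there are $r$ rules for which, with LOO, $B^*_{\rm best}(K)\ge\Gamma_{\rm best}/2$ and $B^*_{\rm sel}(K)\ge\Gamma_{\rm sel}/2$ for every $K$.*

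PROOF. A feature is a tuple $(\ell,\Lambda,u,v,y)$. Here $\ell\ge n$ is a prime, $\Lambda$ maps the field $\mathbb F_\ell=\{0,\ldots,\ell-1\}$ into $\{0,1/n,\ldots,1\}^r$, $u,v\in\mathbb F_\ell$, and $y\in\{0,1\}$. There are countably many such tuples, so they can be coded as real numbers. On other feature values the rules predict 0.

*The rules.* Suppose the $n-1$ training features and the test feature share the same $(\ell,\Lambda)$ and have distinct values of $u$. Interpolate their $n$ pairs $(u,v)$ by a polynomial of degree at most $n-1$, and let $z$ be its coefficient of $u^{n-1}$. If the test value of $u$ is among the $n\Lambda_i(z)$ smallest of the $n$ values, $\Psi_i$ predicts $1-y$, where $y$ is the test feature's last entry. In every other case it predicts $y$.

*The populations.* For $f:\mathbb F_\ell\to\mathbb F_\ell$, let $F_{\Lambda,f}$ have $u$ uniform, $v=f(u)$, and $y$ an independent fair bit equal to the label. If a sample has $n$ distinct values of $u$, every LOO fold computes the same $z$. The vector of LOO estimates is then exactly $\Lambda(z)$. This event has probability $1-O(n^2/\ell)$.

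Under prior I, $f$ is a uniformly random function. Under prior II, it is a uniformly random polynomial of degree at most $n-1$. In both cases its values at any $n$ distinct points are independent and uniform. So the two priors give the same sample law, and $z$ is uniform given distinct values of $u$.

Fix laws for $X_1,\ldots,X_K$ as in Section 3.4. Choose maps $\Lambda^{(k)}$ so that, for uniform $z$, the law of $\Lambda^{(k)}(z)$ tends to that of $X_k$ as $\ell\to\infty$. Take $F_k=F_{\Lambda^{(k)},f_k}$, with the $f_k$ drawn independently from one prior. Under either prior, the LOO vectors converge in total variation to $(X_1,\ldots,X_K)$.

Under prior II, $z$ is the coefficient of $u^{n-1}$ in $f_k$, so it is determined by the population. By (1), $T^i(F_k)=\Lambda_i^{(k)}(z)+o(1)$. Thus the estimated and expected errors agree in the limit, and the prior means of both targets tend to $E[\min_i\bar X_i]$.

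Under prior I, draw two samples independently from the same $F_k$. With probability $1-o(1)$, all $2n$ values of $u$ are distinct, and then the two coefficients $z$ are independent and uniform. By (1), the first two prior moments of $T^i(F_k)$ tend to $E[X_{ki}]$ and $E[X_{ki}]^2$. Hence $\bar T^i\to\bar\mu_i$ in probability. The prior means of the two targets tend to $\min_i\bar\mu_i$ and $E[\bar\mu_{i_{\min}}]$, respectively.

For each $\ell$, any report has the same mean under both priors. Its worst-case absolute bias is therefore at least half the gap between the prior means of its target. Let $\ell\to\infty$ and take the supremum over the laws of the $X_k$. □

The constant correction of Section 3.4 attains the bounds of Lemma A.8, which proves Theorem 3.
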